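\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
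\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\mb}{\mathbf{m}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\Fluc}{\mathrm{Fluc}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Cutoff of the Random-Scan Gibbs Sampler for Gaussian Targets\\ in the Slow-Mixing Regime}
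\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gibbs sampler is among the most widely used Monte Carlo methods, and Gaussian distributions are its basic test case. Yet whether it converges abruptly in total variation (cutoff) has been decided only for special Gaussian targets, such as the free field. This paper studies the question for an arbitrary Gaussian on $\RR^d$, arbitrary update blocks, and the worst start within Mahalanobis distance $R\ge 0$ of the mean. We decompose the sampler into a Langevin diffusion and a fluctuation, and show that the distances to equilibrium of the two processes at time $t$ differ by at most $C(L^2/t)^{1/9}$, where $L=\log(2+d+R)$ and $C$ is an absolute constant. The time scale $L^2$ is optimal. Consequently, whenever the mixing time is much larger than $L^2$, cutoff holds if and only if the product of the spectral gap and the mixing time diverges, and the whole mixing curve is then an explicit function of the spectrum. On the other hand, we construct well-conditioned Gaussians on $\RR^4$ whose mixing time is at least of order $L/\log L$, which satisfy the product condition, and which have no cutoff.
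\end{abstract}

\section{Introduction}

The \emph{Gibbs sampler} draws from a multivariate distribution by repeatedly resampling a random block of coordinates given the others. It is a standard tool in Bayesian statistics and, under the name Glauber dynamics, in statistical physics. For Gaussian targets its asymptotic rate of convergence has been known for three decades \citep{amit1996,roberts1997}. Much less is known about the time at which it actually comes close to the target in total variation.

Many high-dimensional Markov chains stay far from equilibrium until a definite time and then converge within a much shorter window. This is the \emph{cutoff phenomenon} \citep{diaconis1996}. For reversible chains it requires Peres' \emph{product condition}, namely that the spectral gap times the mixing time tends to infinity, and a central problem is to identify the families of chains for which this condition is also sufficient \citep[Chapter 18]{levin2017}. Langevin diffusions with log-concave targets form such a family \citep{salez2025,pedrotti2025}.

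For the Gibbs sampler the question is difficult even when the target is Gaussian. The Langevin diffusion then splits into independent one-dimensional modes, whereas the random order of the Gibbs updates couples all the modes. \citet[Section 1.4]{ganguly2023} ask, for the free field, to what extent this coupling disappears in the limit. The cutoff theorems for that model \citep{caputo2022,ganguly2023,bristiel2026} concern precision matrices with nonpositive off-diagonal entries, for which the dynamics is monotone and has a random walk representation. A general Gaussian, such as the posterior of a linear regression, has neither property.

In this paper we treat all Gaussian targets. We use an idea that \citet{zou2022} developed for a different purpose, the generalization of multi-pass stochastic gradient descent (SGD) in the interpolation regime. After centering at the interpolator, SGD is a product of random matrices, and its second moment is exactly that of gradient descent plus a positive fluctuation. The fluctuation can be bounded through a single estimate that holds uniformly over the training examples. Given its update times, the mean of a Gaussian Gibbs sampler is such an SGD iterate, and the mean of the Langevin diffusion is the corresponding gradient flow. Our contributions are the following.
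\begin{itemize}[leftmargin=*]
\item We show that the mixing curves of the Gibbs sampler and of the Langevin diffusion agree at all times $t\gg L^2$, where $L=\log(2+d+R)$. The error bound involves no property of the precision matrix or of the blocks. It covers every radius $R$, including a start at the mean, and the scale $L^2$ cannot be improved in either $d$ or $R$.
\item We deduce that the product condition characterizes cutoff for all Gaussian Gibbs samplers with mixing time $\gg L^2$, and we give the location, a bound on the window, and the profile. We also show that the product condition alone is \emph{not} sufficient for Gaussian targets. The counterexample has mixing time $\gtrsim L/\log L$.
\item We prove a fluctuation bound for products of random orthogonal projections that is free of dimension and condition number. We then turn it into a relative error bound for the conditional covariance of the sampler. This is a fourth-moment quantity, but the argument needs only second moments as input.
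\end{itemize}
For example, consider Bayesian linear regression with a standard normal prior, $m\le d/2$ observations, noise variance $\varsigma^2$, and \emph{any} design with standardized columns. Let $\kappa=1+m/\varsigma^2\gg\log d$. Then the single-site sampler has cutoff, at the following number of updates per coordinate:
\begin{itemize}[leftmargin=*]
\item \textit{From the posterior mean:} $\frac14\kappa\log d+O(\kappa)$.
\item \textit{From the worst point at the typical distance $\sqrt d$:} $\frac12\kappa\log d+O(\kappa)$.
\end{itemize}

\paragraph{Notations.}
We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$, and $f\eqsim g$ if also $g\lesssim f$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite (PSD) order. We set $\gamma=\cN(\zero,\Ib)$ and $\Psi(x)=\erf(x/\sqrt8)$, so that $\TV(\cN(\mb,\Ib),\gamma)=\Psi(\|\mb\|)$. On $[0,\infty)$ the function $\Psi$ is increasing and strictly concave, and $\Psi(x)\le x/2$.

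\section{Related Work}

\paragraph{Convergence Rates of Gibbs Samplers.}
The link between Gaussian Gibbs sampling and Gauss--Seidel iteration is classical \citep{goodman1989,roberts1997}. \citet{bourabee2024} use the analogous link between Hit-and-Run and the randomized Kaczmarz method. \citet{amit1996} computed the spectral gap of the random scan, and \citet{ascolani2024} proved entropy contraction for strongly log-concave targets. These results bound the mixing time but do not determine its leading constant.

\paragraph{Cutoff.}
\citet{caputo2022} proved cutoff for one-dimensional interfaces with convex potential, and \citet{ganguly2023} for the free field in two dimensions. Remark 1.6 of the latter proposes to condition on the update times and compare Gaussians, which is the route we follow. It identifies the oscillations of the conditional mean as the obstacle. The closest result to ours is that of \citet{bristiel2026}, who studies the free field on general graphs started from superharmonic functions, and obtains a sharp mixing profile, in particular in dimensions three and higher. \citet{jonasson2026} obtains cutoff for mean-field Gibbs samplers. Our counterexample uses the mechanism of Pak's example \citep[Chapter 18]{levin2017}, a rare jump to exact equilibrium. What is new is that ordinary coordinate updates of a Gaussian can produce such jumps.

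\paragraph{SGD and Random Matrix Products.}
The fluctuation bound of \citet{zou2022} is for sub-Gaussian data and small stepsizes. Here the data are arbitrary and each step is a full projection. We use the norm defined by the inverse covariance as a Lyapunov function, a device from the analysis of noiseless SGD \citep{berthier2020,varre2021}. General concentration bounds for matrix products \citep{huang2022} are effective when each factor is close to its mean, which a projection is not. Our trace estimate (Lemma \ref{lemma:word}) is of the type introduced by \citet{buchholz2001}, and its interpolation step is in the spirit of \citet{tropp2018} and \citet{brailovskaya2024}. We prove it in full.

\section{Problem Setup}

The target is $\cN(\bmu,\Qb^{-1})$ on $\RR^d$, where $\Qb$ is positive definite. For a state $\zb$ we use the whitened coordinates $\wb=\Qb^{1/2}(\zb-\bmu)$. In these coordinates the target is $\gamma$, and $\|\wb\|$ is the Mahalanobis distance to the mean.

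\paragraph{Gibbs Sampler.}
Let $S_1,\dots,S_n$ be subsets that cover $\{1,\dots,d\}$; they may overlap. Each block has an independent Poisson clock of rate one. When clock $i$ rings, the coordinates of $\zb$ in $S_i$ are resampled from their conditional law. Let $\bPi_i$ be the orthogonal projection onto the span of the columns of $\Qb^{1/2}$ indexed by $S_i$. Fixing the coordinates outside $S_i$ is the same as fixing $(\Ib-\bPi_i)\wb$, so the update is
\begin{equation}\label{eq:update}
\wb\ \leftarrow\ (\Ib-\bPi_i)\wb+\bPi_i\bxi,\qquad \bxi\sim\gamma\ \text{ drawn independently}.
\end{equation}
We write $\wb_t$ for the state at time $t$, and define
\[
\bSigma:=\sum_{i=1}^n\bPi_i,\qquad \lambda:=\lambda_{\min}(\bSigma)>0,\qquad \Gb_t:=e^{-t\bSigma}.
\]
Let $\vb$ be a unit eigenvector of $\bSigma$ for $\lambda$. For the \emph{single-site} sampler ($S_i=\{i\}$), the spectrum of $\bSigma$ is that of $\diag(\Qb)^{-1/2}\Qb\diag(\Qb)^{-1/2}$.

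The number $\lambda$ is the spectral gap of the sampler \citep[cf.][]{amit1996}. Indeed, on Hermite polynomials of degree $k\ge1$, viewed as symmetric tensors, update $i$ acts as $(\Ib-\bPi_i)^{\otimes k}\preceq(\Ib-\bPi_i)\otimes\Ib^{\otimes(k-1)}$, with equality for $k=1$.

\paragraph{Langevin Diffusion.}
The process that we compare with is
\[
\mathrm d\hat\wb_t=-\bSigma\hat\wb_t\,\mathrm dt+(2\bSigma)^{1/2}\mathrm d\mathbf W_t,\qquad\hat\wb_0=\wb_0,
\]
where $\mathbf W$ is a Brownian motion. Its law at time $t$ is $\cN(\Gb_t\wb_0,\Ib-\Gb_{2t})$. In the single-site case it is the usual Langevin diffusion for the target, preconditioned by $\diag(\Qb)^{-1}$.

\paragraph{Notations and Assumptions.}
Fix a radius $R\ge0$. The two \emph{mixing curves} are
\[
D(t):=\sup_{\|\wb_0\|\le R}\TV(\Law(\wb_t),\gamma),\qquad
\hat D(t):=\sup_{\|\wb_0\|\le R}\TV(\Law(\hat\wb_t),\gamma).
\]
Both are nonincreasing. Let $\tmix(\delta):=\inf\{t\ge0:D(t)\le\delta\}$ and $\tmix:=\tmix(1/4)$. Our results are stated in terms of
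\[
L:=\log(2+d+R),\qquad \sigma(t)^2:=R^2e^{-2\lambda t}+\tfrac12\tr\big(e^{-4t\bSigma}\big),\qquad t_*:=\inf\{t\ge0:\sigma(t)\le1\}.
\]
Limits are taken along a sequence of instances, in which $d$, $\Qb$, $R$ and the blocks may all vary. The sequence has \emph{cutoff} if $\tmix(1-\delta)/\tmix(\delta)\to1$ for all $\delta\in(0,1)$. It satisfies the \emph{product condition} if $\lambda\tmix\to\infty$. Our nonasymptotic bounds hold without any assumption, and the characterization of cutoff uses only the following one.

\begin{assumption}[Slow mixing]\label{assump:slow}
$\tmix/L^2\to\infty$.
\end{assumption}

For comparison, a single-site sampler needs time about $\log d$ merely to update every coordinate. Corollary \ref{coro:cutoff} shows that the assumption can be checked from the spectrum. For instance, it holds if $\lambda L^2\to0$.

\section{Main Results}

Let $i_1,\dots,i_k$ be the blocks updated by time $t$, in order, and set
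\[
\Mb_t:=(\Ib-\bPi_{i_k})\cdots(\Ib-\bPi_{i_1}),\qquad \bDelta_t:=\Mb_t-\Gb_t,\qquad\bGamma_t:=\Mb_t\Mb_t^\top-\Gb_{2t}.
\]
Thus $\Mb_t\wb_0$ is multi-pass SGD with stepsize one on the losses $\frac12\|\bPi_i\wb\|^2$, which all vanish at $\zero$, and $\Gb_t\wb_0$ is gradient flow on their sum. We define the \emph{fluctuation error} by
\[
\Fluc(t):=\sup_{\|\wb_0\|\le R}\EE\|\bDelta_t\wb_0\|^2+\EE\|\bGamma_t\|_F^2 .
\]
The first theorem shows that this quantity controls the difference between the two samplers.

\begin{theorem}[Decomposition]\label{thm:decomposition}
Given the clocks, $\wb_t$ has law $\cN(\Gb_t\wb_0+\bDelta_t\wb_0,\ \Ib-\Gb_{2t}-\bGamma_t)$. We have $\EE\bDelta_t=\zero$ and $\EE\bGamma_t\succeq\zero$. Moreover, for $t>0$ and $\|\wb_0\|\le R$,
\[
\TV\big(\Law(\wb_t),\Law(\hat\wb_t)\big)\le\frac{3\sqrt{\Fluc(t)}}{1-e^{-2\lambda t}}.
\]
\end{theorem}

The second theorem is our main technical result.

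\begin{theorem}[Fluctuation error bound]\label{thm:fluctuation}
For every target, every family of blocks and every $R\ge0$:
\begin{enumerate}[label=(\alph*)]
\item $\EE[\bDelta_t^\top\bDelta_t]=\EE[\bDelta_t\bDelta_t^\top]\preceq\dfrac2t\,\Ib$ for all $t>0$;
\item $\Fluc(t)\lesssim\big(1+\sigma(t)^2\big)\dfrac{L^2}{t}$ for all $t\ge L^2$.
\end{enumerate}
\end{theorem}

Applying part (a) directly would give $\Fluc(t)\lesssim(R^2+d)/t$. Around the mixing time, where $\sigma(t)$ is bounded, part (b) replaces $R^2+d$ by its squared logarithm.

It remains to describe the Langevin diffusion. It is a product of one-dimensional Ornstein--Uhlenbeck processes, so the next statement is of a classical kind \citep[see, e.g.,][]{barrera2006}. We prove it in the form that we need.

\begin{theorem}[Langevin mixing curve]\label{thm:langevin}
For all $t\ge0$,
\[
1-\min\big\{24\,\sigma(t)^{-2},\ 2(2\lambda t)^{1/3}\big\}\le\hat D(t)\le4\sigma(t).
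\]
Along any sequence of instances and times with $\lambda t\to\infty$, we have $\hat D(t)-\Psi(\sigma(t))\to0$.
\end{theorem}

These estimates lead to a comparison in which the target no longer appears.

\begin{theorem}[Comparison of mixing curves]\label{thm:comparison}
For every Gaussian target on $\RR^d$, every family of blocks, every $R\ge0$ and every $t>0$,
\[
\big|D(t)-\hat D(t)\big|\lesssim\bigg(\frac{\log^2(2+d+R)}{t}\bigg)^{1/9}.
\]
\end{theorem}

\begin{corollary}[Characterization of cutoff]\label{coro:cutoff}
Assumption \ref{assump:slow} holds if and only if $(t_*+1/\lambda)/L^2\to\infty$. In that case:
\begin{enumerate}[label=(\alph*)]
\item $\sup_{t\ge0}|D(t)-\hat D(t)|\to0$, and $\tmix(\delta)=t_*+O_\delta(1/\lambda)$ for each $\delta\in(0,1)$.
\item The Gibbs sampler has cutoff if and only if the product condition holds.
\item Under the product condition,
\[
\sup_{t\ge0}\Bigg|D(t)-\erf\Bigg(\sqrt{\frac{R^2e^{-2\lambda t}}{8}+\frac{\tr(e^{-4t\bSigma})}{16}}\Bigg)\Bigg|\to0 .
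\]
\end{enumerate}
\end{corollary}

\paragraph{Comparison with Existing Results.}
The free field theorems of \citet{ganguly2023} and \citet{bristiel2026} concern single-site updates for a graph Laplacian. Corollary \ref{coro:cutoff} allows any signs, any degrees, any spectrum and any blocks. The sets of starting points differ: they use sup-norm balls or superharmonic functions, and we use Mahalanobis balls. Our contribution is therefore the general target, and we do not claim to recover their statements. The bound of \citet{ascolani2024} applies beyond Gaussians, but for Gaussians it gives decay of relative entropy at rate $\lambda$. The quantity $\sigma(t)^2$ that determines the mixing curve decays at rate at least $2\lambda$, and at least $4\lambda$ when $R=0$.

The next corollary makes the result explicit in two cases.

\begin{corollary}\label{coro:examples}
\begin{enumerate}[label=(\alph*)]
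\item Suppose that $R\ge\sqrt d$, $R\to\infty$ and $\lambda\log R\to0$. Then for every $s\in\RR$,
\[
D\big((\log R+s)/\lambda\big)\to\erf\big(e^{-s}/\sqrt8\big).
\]
\item Let $\Qb=\Ib+\Xb^\top\Xb/\varsigma^2$, where $\Xb\in\RR^{m\times d}$ has $m\le d/2$ rows and columns of squared norm $m$. Let $\kappa=1+m/\varsigma^2$, and suppose that $d\to\infty$ and $\kappa/L\to\infty$. Then the single-site sampler has cutoff, with
\[
\tmix(\delta)=\kappa\log\max\{R,\ d^{1/4}\}+O_\delta(\kappa).
\]
\end{enumerate}
\end{corollary}

Part (a) applies, for instance, to the membrane model, whose precision matrix is the discrete bi-Laplacian on a box of side $\ell$ in a fixed dimension. Its dynamics is not monotone. Testing against a smooth bump function gives $\lambda=O(\ell^{-4})$, so there is cutoff whenever $R\ge\sqrt d$ and $\log R=o(\ell^4)$.

Finally, we show that the restrictions on the time scale are needed.

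\begin{theorem}[Lower bounds]\label{thm:lower}
The following hold for single-site samplers.
\begin{enumerate}[label=(\alph*)]
\item There is a sequence of instances with $d=2$, and another with $R=0$, together with times $t\eqsim L^2\to\infty$, such that $\liminf|D(t)-\hat D(t)|>0$.
\item There is a sequence of instances with $d=4$, $R\to\infty$ and $0.9\,\Ib\preceq\bSigma\preceq1.1\,\Ib$ such that
\[
\tmix\gtrsim L/\log L\qquad\text{and}\qquad\tmix(0.8)\le\tfrac23\,\tmix(0.2).
\]
In particular, the product condition holds and there is no cutoff.
\end{enumerate}
\end{theorem}

\section{Overview of the Proof Technique}

Following \citet{zou2022}, we describe second moments by linear operators on symmetric matrices, with the expectation taken over the choice of updates. Define
\[
\cM\circ\Bb:=\sum_{i=1}^n\bPi_i\Bb\bPi_i,\qquad
\cA\circ\Bb:=\sum_{i=1}^n\big[(\Ib-\bPi_i)\Bb(\Ib-\bPi_i)-\Bb\big]=-\bSigma\Bb-\Bb\bSigma+\cM\circ\Bb .
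\]
The number of updates by time $t$ is Poisson with mean $nt$, and the blocks are independent and uniform. This gives the following properties.
\begin{itemize}[leftmargin=*]
\item \textbf{Moments:} $\EE\Mb_t=\Gb_t$ and $\EE[\Mb_t^\top\Bb\Mb_t]=e^{t\cA}\circ\Bb$. In particular, $e^{t\cA}$ preserves the PSD order.
\item \textbf{Reversibility:} $\Mb_t^\top$ has the same law as $\Mb_t$.
\item \textbf{Contraction:} $\|\Mb_t\|\le1$, and $\Vb_t:=\EE[\Mb_t^\top\Mb_t]$ is nonincreasing in the PSD order.
\end{itemize}
Solving $\frac{\mathrm d}{\mathrm dt}\Vb_t=\cA\circ\Vb_t$ with $\Vb_0=\Ib$ by variation of constants gives
\begin{equation}\label{eq:decomposition}
\Vb_t=\underbrace{\Gb_{2t}}_{\text{gradient flow}}+\underbrace{\int_0^t\Gb_s\,(\cM\circ\Vb_{t-s})\,\Gb_s\,\mathrm ds}_{\text{fluctuation }\EE[\bDelta_t^\top\bDelta_t]} .
\end{equation}
This is the decomposition of \citet{zou2022}, in continuous time and in adjoint form.

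\subsection{Decomposition: Proof of Theorem \ref{thm:decomposition}}

If $\wb\sim\cN(\Mb\wb_0,\Ib-\Mb\Mb^\top)$, then after the update \eqref{eq:update} the law has the same form, with $(\Ib-\bPi_i)\Mb$ in place of $\Mb$. By induction, the law of $\wb_t$ given the clocks is $\cN(\Mb_t\wb_0,\Ib-\Mb_t\Mb_t^\top)$, as claimed. Since $\EE\bDelta_t=\zero$, we have $\EE\bGamma_t=\EE[\bDelta_t\bDelta_t^\top]\succeq\zero$.

\begin{fact}\label{fact:tv}
For every $\mb$ and every PSD matrix $\Cb$, $\ \TV(\cN(\mb,\Cb),\gamma)\le\Psi(\|\mb\|)+2\|\Cb-\Ib\|_F$.
\end{fact}
\begin{proof}
By the triangle inequality we may take $\mb=\zero$, and we may assume $\|\Cb-\Ib\|_F\le1/2$. If $u_j$ are the eigenvalues of $\Cb-\Ib$, the relative entropy is $\frac12\sum_j(u_j-\log(1+u_j))\le\frac12\sum_ju_j^2$. Now apply Pinsker's inequality.
\end{proof}

The map $\wb\mapsto(\Ib-\Gb_{2t})^{-1/2}(\wb-\Gb_t\wb_0)$ sends $\Law(\hat\wb_t)$ to $\gamma$, and $\Ib-\Gb_{2t}\succeq(1-e^{-2\lambda t})\Ib$. By Fact \ref{fact:tv}, the conditional law of $\wb_t$ is within total variation distance
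\[
(1-e^{-2\lambda t})^{-1}\big(\tfrac12\|\bDelta_t\wb_0\|+2\|\bGamma_t\|_F\big)
\]
of $\Law(\hat\wb_t)$. Averaging over the clocks, convexity of total variation and Cauchy--Schwarz complete the proof. \qed

\subsection{Bounding the Fluctuation Error: Proof of Theorem \ref{thm:fluctuation}}

The fluctuation in \eqref{eq:decomposition} depends on $\Vb$ only through the matrices $\bPi_i\Vb_u\bPi_i$. They measure how much of an error created by update $i$ survives for a time $u$. As in \citet{zou2022}, the key step is a bound on this quantity that is uniform in $i$. There it comes from the randomness of the data. Here it comes from the inequality $\bPi_i\preceq\bSigma$.

\begin{lemma}\label{lemma:survival}
For every $i$, $\ \int_0^\infty\bPi_i\Vb_u\bPi_i\,\mathrm du\preceq\bPi_i$, and $\bPi_i\Vb_u\bPi_i\preceq\bPi_i/u$ for all $u>0$.
\end{lemma}

Inserting Lemma \ref{lemma:survival} into \eqref{eq:decomposition} proves part (a). For part (b), we cut $[0,t]$ into $K=\lceil L\rceil$ intervals of length $\tau=t/K$, so that
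\begin{equation}\label{eq:expansion}
\Mb_t=(\Gb_\tau+\Zb_K)\cdots(\Gb_\tau+\Zb_1),
\end{equation}
where the $\Zb_j$ are independent copies of $\bDelta_\tau$. Expanding $\EE\|\bGamma_t\|_F^2$ produces traces of products of the matrices $\Gb_\tau$, $\Zb_j$ and $\Zb_j^\top$. Bounding each $\Gb_\tau$ by its norm would replace $\tr\Gb_{4t}$ by $de^{-4\lambda t}$, which is far too large. The next lemma collects all the factors $\Gb_\tau$ as if they commuted with the others.

\begin{lemma}\label{lemma:word}
Let $\Zb_1,\dots,\Zb_K$ be independent random real $d\times d$ matrices with $\|\Zb_j\|\le2$, $\EE[\Zb_j^\top\Zb_j]\preceq\epsilon\Ib$ and $\EE[\Zb_j\Zb_j^\top]\preceq\epsilon\Ib$. Let each of $\Yb_1,\dots,\Yb_p$ be some $\Zb_j$ or $\Zb_j^\top$. Suppose that exactly $u$ indices $j$ occur, each at least twice. Then for all $a_1,\dots,a_p\ge0$,
\[
\big|\EE\tr(\Gb_{a_p}\Yb_p\cdots\Gb_{a_1}\Yb_1)\big|\le\epsilon^u\,2^{p-2u}\,\tr\Gb_{a_1+\dots+a_p}.
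\]
\end{lemma}

By part (a) we may take $\epsilon=2K/t$. Since $K\ge\log d$, removing one factor $\Gb_\tau$ changes the bound on the trace only by a constant factor. Each of the $K$ intervals then contributes a relative error $O(K/t)$, for a total of $O(L^2/t)$. The details are in Appendix \ref{app:fluctuation}.

\subsection{Comparing the Mixing Curves: Proof of Theorem \ref{thm:comparison}}

Theorems \ref{thm:decomposition} and \ref{thm:fluctuation} are effective unless $\sigma(t)$ is large or $\lambda t$ is small. The following lemma, proved in Appendix \ref{app:curves}, shows that both curves are then close to one.

\begin{lemma}\label{lemma:tests}
Let $b=1-e^{-2\lambda t}$. Then
\[
1-D(t)\le\min\bigg\{\frac{24+6\,\Fluc(t)}{\sigma(t)^2},\ 2b^{1/3}\bigg\},\qquad
1-\hat D(t)\le\min\bigg\{\frac{24}{\sigma(t)^2},\ 2b^{1/3}\bigg\}.
\]
\end{lemma}

Let $\eta=(L^2/t)^{1/9}$. We may assume $\eta\le1$, so that $\Fluc(t)\lesssim(1+\sigma(t)^2)\eta^9$. If $\sigma(t)^2\ge1/\eta$ or $b\le\eta^3$, then Lemma \ref{lemma:tests} places both $D(t)$ and $\hat D(t)$ within $O(\eta)$ of one. Otherwise $\Fluc(t)\lesssim\eta^8$, and Theorem \ref{thm:decomposition} gives $|D(t)-\hat D(t)|\lesssim\eta^4/\eta^3=\eta$. \qed

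\subsection{Failure of Cutoff: Proof of Theorem \ref{thm:lower}(b)}

If $\Mb_t=\zero$, then $\wb_t$ is an exact sample, whatever the start. We construct Gaussians on $\RR^4$ for which this happens after a particular finite sequence of updates, and for which all such sequences are long. From a distant start, the sampler mixes by waiting for one of them. The waiting time is large but not concentrated, which rules out cutoff. Appendix \ref{app:lower} contains the construction and the proof of part (a).

\section{Conclusion and Discussion}

We have shown that, beyond time $\log^2(2+d+R)$, the random-scan Gibbs sampler for any Gaussian has the mixing curve of a Langevin diffusion. In the slow-mixing regime this means that (1) the product condition characterizes cutoff, and (2) the location and profile depend only on $R$ and the spectrum of $\bSigma$. Outside this regime, (3) the product condition can hold without cutoff.

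The following questions remain open.

\paragraph{Intermediate mixing times.}
We do not know whether the product condition implies cutoff when $\tmix$ lies between $L/\log L$ and $L^2$. By Theorem \ref{thm:lower}(a), the Langevin curve is no longer accurate there. Our counterexample also has fixed dimension and growing radius, and we do not know one with $R=O(\sqrt d)$. The exponent $1/9$ in Theorem \ref{thm:comparison} has not been optimized.

\paragraph{Log-concave targets.}
Theorem \ref{thm:lower}(b) shows that the known cutoff criterion for log-concave Langevin diffusions cannot extend to the Gibbs sampler unchanged. It may still hold under a slow-mixing assumption. Our proof does not reach this case, since it uses the linearity of the conditional means.

\appendix

\section{Bounds for the Fluctuation Error}\label{app:fluctuation}

\subsection{Proof of Lemma \ref{lemma:survival}}

From $\bPi_i\preceq\bSigma$ we get $\|\bSigma^{-1/2}\bPi_i\|\le1$, that is, $\bPi_i\bSigma^{-1}\bPi_i\preceq\bPi_i$. Hence
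\[
\cA\circ\Ib=-\bSigma,\qquad\cA\circ\bSigma^{-1}\preceq-2\Ib+\bSigma .
\]
So $\Bb=\Ib+\bSigma^{-1}$ satisfies $\cA\circ\Bb\preceq-2\Ib$. Since $e^{u\cA}$ preserves the PSD order, for every $T>0$,
\[
2\int_0^T\Vb_u\,\mathrm du\preceq-\int_0^Te^{u\cA}\circ\cA\circ\Bb\,\mathrm du=\Bb-e^{T\cA}\circ\Bb\preceq\Bb .
\]
The first claim follows because $\bPi_i\Bb\bPi_i\preceq2\bPi_i$. The second follows from the first because $\Vb_u$ is nonincreasing. \qed

\subsection{Proof of Theorem \ref{thm:fluctuation}(a)}

The equality follows from reversibility. For the bound, fix a unit vector $\wb$ and let $\gb_i(s)=\bPi_i\Gb_s\wb$. Then
\[
\sum_i\|\gb_i(s)\|^2=\wb^\top\bSigma\Gb_{2s}\wb,\qquad\sum_i\|\gb_i'(s)\|^2=\wb^\top\bSigma^3\Gb_{2s}\wb,
\]
and \eqref{eq:decomposition} reads
\[
\EE\|\bDelta_t\wb\|^2=\sum_i\int_0^t\gb_i(s)^\top\Vb_{t-s}\,\gb_i(s)\,\mathrm ds .
\]
By the second bound of Lemma \ref{lemma:survival}, the range $s\le t/2$ contributes at most
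\[
\frac2t\int_0^\infty\wb^\top\bSigma\Gb_{2s}\wb\,\mathrm ds=\frac1t.
\]

For the range $s\ge t/2$, consider the seminorm $|\gb|^2:=\int_{t/2}^t\gb(s)^\top\Vb_{t-s}\gb(s)\,\mathrm ds$ on vector-valued functions. If $\gb$ is a fixed vector $\yb$ in the range of $\bPi_i$ times the indicator of an interval, then $|\gb|\le\|\yb\|$ by the first bound of Lemma \ref{lemma:survival}. Write
\[
\gb_i(s)=\gb_i(t)-\int_{t/2}^t\mathbf 1\{s\le u\}\,\gb_i'(u)\,\mathrm du.
\]
Minkowski's inequality gives $|\gb_i|\le\|\gb_i(t)\|+\int_{t/2}^t\|\gb_i'(u)\|\,\mathrm du$. By Cauchy--Schwarz,
\begin{align*}
\sum_i|\gb_i|^2&\le2\,\wb^\top\bSigma\Gb_{2t}\wb+t\int_{t/2}^\infty\wb^\top\bSigma^3\Gb_{2u}\wb\,\mathrm du\\
&\le\sup_{q\ge0}2qe^{-2tq}+\frac t2\sup_{q\ge0}q^2e^{-tq}=\frac1{et}+\frac2{e^2t}\le\frac1t .
\end{align*}
Adding the two ranges completes the proof. \qed

\subsection{Proof of Lemma \ref{lemma:word}}

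We first show that for all deterministic complex unitary matrices $\Ub_1,\dots,\Ub_p$,
\begin{equation}\label{eq:unitary}
\big\|\EE[\Ub_p\Yb_p\cdots\Ub_1\Yb_1]\big\|\le\epsilon^u2^{p-2u}.
\end{equation}
Let $\EE_j$ denote integration over $\Zb_j$ alone. Fix a unit vector $\yb_0\in\mathbb C^d$. For $l=1,\dots,p$, let $j$ be the index of $\Yb_l$, and define
\[
\yb_l=\begin{cases}\Ub_l\,\EE_j[\Yb_l\yb_{l-1}]&\text{if $l$ is the last occurrence of $j$},\\ \Ub_l\Yb_l\yb_{l-1}&\text{otherwise.}\end{cases}
\]
No factor after the last occurrence of $j$ depends on $\Zb_j$. Therefore $\yb_p=\EE[\Ub_p\Yb_p\cdots\Ub_1\Yb_1]\yb_0$. There are three kinds of steps.
\begin{itemize}[leftmargin=*]
\item At the first occurrence of $j$, the vector $\yb_{l-1}$ is independent of $\Zb_j$. Hence $\EE\|\yb_l\|^2\le\epsilon\,\EE\|\yb_{l-1}\|^2$.
\item At the last occurrence of $j$, fix the other matrices. For every unit vector $\xb$,
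\[
\big|\xb^*\EE_j[\Yb_l\yb_{l-1}]\big|^2\le\EE_j\|\Yb_l^\top\xb\|^2\cdot\EE_j\|\yb_{l-1}\|^2\le\epsilon\,\EE_j\|\yb_{l-1}\|^2.
\]
Hence again $\EE\|\yb_l\|^2\le\epsilon\,\EE\|\yb_{l-1}\|^2$.
\item At each of the remaining $p-2u$ steps, $\EE\|\yb_l\|^2\le4\,\EE\|\yb_{l-1}\|^2$.
\end{itemize}
Multiplying these bounds proves \eqref{eq:unitary}.

Now let $A=a_1+\dots+a_p$. The function $\varphi(\zeta)=\EE\tr(\Gb_{\zeta_p}\Yb_p\cdots\Gb_{\zeta_1}\Yb_1)$ is entire on $\mathbb C^p$, and it is bounded where all the real parts are nonnegative. On the simplex $\{x\in[0,\infty)^p:\sum_lx_l=A\}$ define $\Phi(x)=\sup_{y\in\RR^p}|\varphi(x+\mathrm iy)|$. For $x,x'$ in the simplex, apply Hadamard's three-lines theorem to $\omega\mapsto\varphi((1-\omega)x+\omega x'+\mathrm iy)$ on the strip $0\le\mathrm{Re}\,\omega\le1$. It shows that $\Phi\le\max\{\Phi(x),\Phi(x')\}$ on the segment from $x$ to $x'$. It therefore suffices to bound $\Phi$ at the vertices.

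At a vertex, one of the factors $\Gb_{\zeta_l}$ is $\Gb_A$ times a unitary matrix, and all the others are unitary. After a cyclic rotation of the trace, $\varphi=\tr(\Gb_A\Bb)$, where $\Bb$ is an expectation of the form in \eqref{eq:unitary}. Thus $|\varphi|\le\|\Bb\|\tr\Gb_A\le\epsilon^u2^{p-2u}\tr\Gb_A$. \qed

\subsection{Completing the Analysis: Proof of Theorem \ref{thm:fluctuation}(b)}

Write $\sigma=\sigma(t)$. Take $K=\lceil L\rceil\le2L$, $\tau=t/K$ and $\epsilon=2K/t$, and note that $d,R\le e^K$. The matrices $\Zb_j$ in \eqref{eq:expansion} have mean zero, and by part (a) they satisfy the hypotheses of Lemma \ref{lemma:word}. For $J\subseteq\{1,\dots,K\}$, let $\Mb^J$ be the product with $\Zb_j$ in the positions $j\in J$ and $\Gb_\tau$ in the other positions. Then $\Mb_t=\sum_J\Mb^J$ and $\Mb^\emptyset=\Gb_t$.

\paragraph{The mean.}
Let $\|\wb_0\|\le R$; we may assume $R>0$. The vectors $\Mb^J\wb_0$ are orthogonal in mean square, because for $J\ne J'$ some $\Zb_j$ occurs in exactly one of the two products. With $x=|J|/K$, independence gives
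\[
\EE\|\Mb^J\wb_0\|^2\le\epsilon^{|J|}R^2e^{-2\lambda t(1-x)}=\epsilon^{|J|}R^{2x}\big(R^2e^{-2\lambda t}\big)^{1-x}\le(e^2\epsilon)^{|J|}(1+\sigma^2).
\]
Summing over $J\ne\emptyset$, we obtain
\begin{equation}\label{eq:mean}
\EE\|\bDelta_t\wb_0\|^2\le(1+\sigma^2)\big[(1+e^2\epsilon)^K-1\big].
\end{equation}

\paragraph{The covariance.}
The symmetric matrix $\bGamma_t$ is the sum of $\Mb^{J_1}(\Mb^{J_2})^\top$ over $(J_1,J_2)\ne(\emptyset,\emptyset)$. Hence
\[
\EE\|\bGamma_t\|_F^2\le\sum_{J_1\cup J_2\cup J_3\cup J_4\ne\emptyset}\Big|\EE\tr\big(\Mb^{J_1}(\Mb^{J_2})^\top\Mb^{J_3}(\Mb^{J_4})^\top\big)\Big|.
\]
A term vanishes if some index belongs to exactly one of the four sets. Otherwise let $u$ be the size of their union and $p$ the sum of their sizes. The product contains $4K-p$ factors $\Gb_\tau$, so Lemma \ref{lemma:word} bounds the term by $\epsilon^u2^{p-2u}\tr\Gb_{4t-p\tau}$. By H\"older's inequality over the eigenvalues,
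\[
\tr\Gb_{4t-p\tau}\le d^{\,p/(4K)}(\tr\Gb_{4t})^{1-p/(4K)}\le e^{p/4}(1+2\sigma^2).
\]
The resulting bound factorizes over the indices $j$. An index can belong to two, three or four of the sets in $6$, $4$ and $1$ ways respectively. Its total weight is therefore
\[
1+\epsilon\big(6e^{1/2}+4\cdot2e^{3/4}+4e\big)\le1+38\epsilon.
\]
Removing the term in which all four sets are empty gives
\begin{equation}\label{eq:cov}
\EE\|\bGamma_t\|_F^2\le(1+2\sigma^2)\big[(1+38\epsilon)^K-1\big].
\end{equation}
For $t\ge L^2$ we have $K\epsilon\le8L^2/t\le8$, so the brackets in \eqref{eq:mean} and \eqref{eq:cov} are $\lesssim L^2/t$. \qed

\section{Bounds for the Mixing Curves}\label{app:curves}

Throughout this section $r=Re^{-\lambda t}$ and $\theta=\|\Gb_{2t}\|_F$, so that $\sigma(t)^2=r^2+\theta^2/2$.

\subsection{Proof of Lemma \ref{lemma:tests}}

We treat the Gibbs sampler. The proof for the diffusion is the same, with $\bDelta_t=\bGamma_t=\zero$.

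Let $\rho=\max\{r,\theta\}$, so that $\rho^2\ge\frac23\sigma(t)^2$. We choose a start and a statistic $Y$ as follows.
\begin{itemize}[leftmargin=*]
\item If $\rho=r$, take $\wb_0=R\vb$ and $Y(\wb)=\la\vb,\wb\ra$. Given the clocks, $Y(\wb_t)$ has mean $\rho+\la\vb,\bDelta_t\wb_0\ra$ and variance at most $1$.
\item Otherwise, take $\wb_0=\zero$ and $Y(\wb)=(\tr\Gb_{2t}-\wb^\top\Gb_{2t}\wb)/\theta$. Given the clocks, $\wb_t\sim\cN(\zero,\Cb)$ with $\Cb=\Ib-\Gb_{2t}-\bGamma_t\preceq\Ib$. So $Y(\wb_t)$ has mean $\rho+\tr(\Gb_{2t}\bGamma_t)/\theta$ and variance $2\|\Cb^{1/2}\Gb_{2t}\Cb^{1/2}\|_F^2/\theta^2\le2$.
\end{itemize}
In both cases $\EE(Y(\wb_t)-\rho)^2\le2+\Fluc(t)$ and $\int Y^2\,\mathrm d\gamma\le2$. Chebyshev's inequality for the event $\{Y>\rho/2\}$ gives $1-D(t)\le(16+4\Fluc(t))/\rho^2$, which proves the first bound.

For the second bound, take $\wb_0=\zero$; the case $t=0$ is trivial. Since $\EE\bGamma_t\succeq\zero$, we have $\EE\la\vb,\wb_t\ra^2\le b$. The event $\{|\la\vb,\wb\ra|\le b^{1/3}\}$ thus has probability at least $1-b^{1/3}$ for $\wb_t$, and at most $b^{1/3}$ under $\gamma$. \qed

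\subsection{Proof of Theorem \ref{thm:langevin}}

The lower bound follows from Lemma \ref{lemma:tests} and $b\le2\lambda t$. By Fact \ref{fact:tv}, $\hat D(t)\le r/2+2\theta\le4\sigma(t)$.

For the limit, we may pass to a subsequence along which $\sigma(t)\to\sigma_\infty\in[0,\infty]$. If $\sigma_\infty=\infty$, both $\hat D(t)$ and $\Psi(\sigma(t))$ tend to one. Suppose that $\sigma_\infty<\infty$, and take any starts with $\|\wb_0\|\le R$. In an eigenbasis of $\bSigma$, let $m_j$ be the coordinates of $\Gb_t\wb_0$ and $a_j$ the eigenvalues of $\Gb_{2t}$. Then $\max_ja_j\to0$. Along a further subsequence, $\sum_j(m_j^2+a_j^2/2)\to s^2$ for some $s\in[0,\sigma_\infty]$, and $s=\sigma_\infty$ if $\wb_0=R\vb$.

The log-density of $\Law(\hat\wb_t)$ with respect to $\gamma$, evaluated at $\bxi\sim\gamma$, is
\[
\Lambda=\sum_j\Big[\beta_j\xi_j-\frac{c_j}2(\xi_j^2-1)\Big]-\frac12\sum_j\Big[\frac{m_j^2+a_j}{1-a_j}+\log(1-a_j)\Big],
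\]
where $\beta_j=m_j/(1-a_j)$ and $c_j=a_j/(1-a_j)$. The second sum tends to $s^2$. For fixed $\omega\in\RR$, the characteristic function of the $j$-th term of the first sum is
\[
\frac{e^{\mathrm i\omega c_j/2}}{\sqrt{1+\mathrm i\omega c_j}}\exp\Big(-\frac{\omega^2\beta_j^2}{2(1+\mathrm i\omega c_j)}\Big)=\exp\Big(-\frac{\omega^2}2\Big(\beta_j^2+\frac{c_j^2}2\Big)(1+o(1))\Big),
\]
uniformly in $j$. Hence $\Lambda$ converges in law to $\cN(-s^2/2,s^2)$, which is the law of the log-density for a mean shift of length $s$. As $(1-e^x)_+$ is bounded and continuous,
\[
\TV(\Law(\hat\wb_t),\gamma)=\EE(1-e^\Lambda)_+\to\Psi(s).
\]
The starts were arbitrary, so $\hat D(t)\to\Psi(\sigma_\infty)$. \qed

\section{Proof of Corollaries}

\subsection{Proof of Corollary \ref{coro:cutoff}}

Let $T=t_*+1/\lambda$. For $s\ge0$ we have $\sigma(t+s/\lambda)\le e^{-s}\sigma(t)$, and $\sigma(t_*)=1$ if $t_*>0$. Theorem \ref{thm:langevin} therefore gives
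\begin{equation}\label{eq:window}
\hat D(t_*+s/\lambda)\le4e^{-s},\qquad\qquad \hat D(t_*-s/\lambda)\ge1-24e^{-2s}\quad\text{if }t_*>s/\lambda .
\end{equation}
Let $u\in(0,1/4)$. If $\lambda t_*\le u^{-1/2}$, then $\lambda uT\le2\sqrt u$. Otherwise $uT\le t_*/2$, and we can use \eqref{eq:window} with $s=\lambda t_*/2$. In either case
\begin{equation}\label{eq:early}
1-\hat D(uT)\le\max\big\{2(4\sqrt u)^{1/3},\ 24e^{-1/\sqrt u}\big\},
\end{equation}
and the right side tends to zero as $u\to0$.

\paragraph{The assumption, and part (a).}
By \eqref{eq:window}, $\hat D(4T)<1/8$. So Theorem \ref{thm:comparison} gives $\tmix\le\max\{4T,CL^2\}$ for an absolute constant $C$. Thus Assumption \ref{assump:slow} implies $T/L^2\to\infty$.

Conversely, let $T/L^2\to\infty$. For each fixed $u$, Theorem \ref{thm:comparison} gives $\sup_{t\ge uT}|D(t)-\hat D(t)|\to0$. For $t\le uT$, both curves are at least $\hat D(uT)-o(1)$ by monotonicity. Letting $u\to0$ in \eqref{eq:early} proves $\sup_t|D(t)-\hat D(t)|\to0$. By \eqref{eq:window} and \eqref{eq:early}, it follows that $\tmix(\delta)=t_*+O_\delta(1/\lambda)$ and that eventually $\tmix\eqsim T$. In particular Assumption \ref{assump:slow} holds.

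\paragraph{Part (b).}
Since $\tmix\eqsim T$, the product condition is equivalent to $\lambda t_*\to\infty$. It then gives cutoff by part (a). For the converse, start at $\wb_0=\zero$. Given the clocks, $\la\vb,\wb_t\ra$ is a centered Gaussian with variance $1-\|\Mb_t^\top\vb\|^2$, and $\EE\|\Mb_t^\top\vb\|^2\ge e^{-2\lambda t}$. Hence
\[
2D(t)\ge\EE\cos\la\vb,\wb_t\ra-e^{-1/2}\ge\tfrac12e^{-1/2}e^{-2\lambda t}.
\]
If $\lambda\tmix$ is bounded along a subsequence, then $D(2\tmix)>\delta$ along it for some fixed $\delta\in(0,1/4)$. So $\tmix(\delta)\ge2\tmix(1-\delta)$, and there is no cutoff.

\paragraph{Part (c).}
By part (a) it suffices to show that $\hat D(t)-\Psi(\sigma(t))\to0$ along any sequence of times. Where $t\ge t_*/2$, we have $\lambda t\to\infty$, and Theorem \ref{thm:langevin} applies. Where $t<t_*/2$, we have $\sigma(t)\ge e^{\lambda t_*/2}\to\infty$, and both terms tend to one. \qed

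\subsection{Proof of Corollary \ref{coro:examples}}

In case (a), $L\eqsim\log R$ and $t_*\ge(\log R)/\lambda$. So $t_*/L^2\to\infty$ and $\lambda t_*\to\infty$. At $t=(\log R+s)/\lambda$ we have $\sigma(t)^2=e^{-2s}+O(de^{-4s}/R^4)\to e^{-2s}$. Now apply Corollary \ref{coro:cutoff}(c).

In case (b), all diagonal entries of $\Qb$ equal $\kappa$, so $\bSigma=\Qb/\kappa$. Thus $\lambda=1/\kappa$, with multiplicity at least $d-m\ge d/2$, and $\tr(e^{-4t\bSigma})\eqsim de^{-4t/\kappa}$. It follows that $t_*=\kappa\log\max\{R,d^{1/4}\}+O(\kappa)\eqsim\kappa L$. Now apply Corollary \ref{coro:cutoff}(a) and (b). \qed

\section{Proof of the Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem \ref{thm:lower}(a)}

Let $\Qb$ be the $2\times2$ matrix with unit diagonal and off-diagonal entries $1-\lambda$. Let $\lambda\to0$ and $t=2/\lambda^2$. Then $\Ib-\bPi_i=\yb_i\yb_i^\top$ for unit vectors with $\la\yb_1,\yb_2\ra=1-\lambda$. The eigenvalues of $\bSigma$ are $\lambda$ and $2-\lambda$, and $\la\vb,\yb_i\ra^2=1-\lambda/2$. After the first ring,
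\[
\Mb_t=(1-\lambda)^{N_t}\,\yb_{\mathrm{last}}\yb_{\mathrm{first}}^\top,
\]
where $N_t$ counts the changes of updated coordinate. It is a Poisson process of rate one started at the first ring. By the central limit theorem, $e^{\lambda t}\|\Mb_t\|$ converges in law to $W=e^{\sqrt2\xi-1}$ with $\xi\sim\cN(0,1)$. Note that $\EE W=1$.

\paragraph{The case $d=2$.}
Take $R=e^{\lambda t}$. Then $L^2\eqsim t$ and $\sigma(t)\to1$, so $\hat D(t)\to\Psi(1)$. By Fact \ref{fact:tv} and the strict concavity of $\Psi$,
\[
D(t)\le\EE\Psi(R\|\Mb_t\|)+2\,\EE\|\Mb_t\Mb_t^\top\|_F\to\EE\Psi(W)<\Psi(1).
\]

\paragraph{The case $R=0$.}
Take the product of $m=\lceil e^{4\lambda t}\rceil$ copies of this target. Then $L^2\eqsim t$ and $\sigma(t)^2\to1/2$, so $\hat D(t)\to\Psi(2^{-1/2})<0.36$. The copies $\wb_t^{(1)},\dots,\wb_t^{(m)}$ are independent. Let
\[
Y=m^{-1/2}\sum_{j=1}^m\big(1-\la\vb,\wb^{(j)}\ra^2\big).
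\]
Under $\gamma$ it has mean $0$ and variance $2$. Under the law of $\wb_t$ it has variance at most $3$, and for small $\lambda$ its mean is
\[
\sqrt m\,\EE\|\Mb_t^\top\vb\|^2\ge\sqrt m\,(1-\lambda/2)e^{-t(2\lambda-\lambda^2)}\ge(1-\lambda/2)e^2\ge7 .
\]
Chebyshev's inequality gives $D(t)\ge1-5/3.5^2>0.59$. \qed

\subsection{Proof of Theorem \ref{thm:lower}(b)}

Let $\alpha=10^{-3}$. For $x\in[1/4,1/2]$, put $p=\alpha(1+x)/2$, $q=\alpha(1-x)/2$, $s=\alpha(1/x-x)$, and take $\bmu=\zero$ and
\[
\Qb=\begin{pmatrix}1&-s&-p&-q\\-s&1&-p&q\\-p&-p&p&0\\-q&q&0&q\end{pmatrix}.
\]
After rescaling to unit diagonal, the absolute off-diagonal row sums are $s+\sqrt p+\sqrt q$, $2\sqrt p$ and $2\sqrt q$. All are below $0.1$. So $\Qb$ is positive definite and $0.9\,\Ib\preceq\bSigma\preceq1.1\,\Ib$. The condition number of $\Qb$ is bounded by an absolute constant.

In the original coordinates, the four updates without their noise are
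\begin{equation}\label{eq:letters}
z_1\leftarrow sz_2+pz_3+qz_4,\quad z_2\leftarrow sz_1+pz_3-qz_4,\quad z_3\leftarrow z_1+z_2,\quad z_4\leftarrow z_1-z_2 .
\end{equation}
A \emph{word} is a finite sequence of these updates, applied from left to right. The matrix $\Mb_t$ is the matrix of the word performed by time $t$, conjugated by $\Qb^{1/2}$. We call a word \emph{null} if its matrix is zero.

We use the following standard properties of the absolute logarithmic Weil height $h$ \citep[Chapter 3]{waldschmidt2000}.

\begin{fact}\label{fact:height}
Let $x$ and $y\ne0$ be algebraic numbers. Let $g\ne0$ be a polynomial with integer coefficients, whose absolute values sum to $\|g\|_1$.
\begin{enumerate}[label=(\roman*)]
\item If $g(x)=0$, then $h(x)\le\log\|g\|_1$.
\item $h(g(x))\le\log\|g\|_1+h(x)\deg g$.
\item $h(x/y)\le h(x)+h(y)$, and $h(1/m)=\log m$ for positive integers $m$.
\item $\log|y|\ge-[\mathbb Q(y):\mathbb Q]\,h(y)$.
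\end{enumerate}
\end{fact}

\begin{lemma}\label{lemma:null}
The word $341234$ has rank one for every $x\in[1/4,1/2]$. There are absolute constants $c,C>0$ such that for every large integer $k$ there is $x=x_k\in(1/4,1/2)$ for which:
\begin{enumerate}[label=(\roman*)]
\item a null word exists;
\item every null word has length greater than $ck$;
\item every word of length $\ell$ that is not null has an entry of absolute value at least $e^{-Ck\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
After the word $34$ we have $z_3=z_1+z_2$ and $z_4=z_1-z_2$. We identify such a state with the pair $(z_1,z_2)$. Using $p+q=\alpha$, $p-q=\alpha x$ and $s+p-q=\alpha/x$ in \eqref{eq:letters}, we find that three words act on these states as follows:
\begin{align*}
\mathsf U=1234:&\quad(z_1,z_2)\mapsto(\alpha/x)(xz_1+z_2)\cdot(1,\ x+s),\\
\mathsf A=234:&\quad(1,y)\mapsto(1,\ \alpha/x+\alpha y),\\
\mathsf W=13234:&\quad(1,y)\mapsto\big(z',\ (s+p)z'+\alpha y-q\big),\qquad\text{where }z'=\alpha(1+y/x).
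\end{align*}
In particular $34\,\mathsf U$ has rank one.

\emph{Proof of (i).} The word $34\,\mathsf U\mathsf A^k$ sends every state to a multiple of $(1,y_k)$, where
\[
y_k=y_\infty+\alpha^k(x+s-y_\infty),\qquad y_\infty=\frac{\alpha}{x(1-\alpha)} .
\]
For $k\ge1$ and $x\in[1/4,1/2]$ we have $0<y_k<0.005$. The word $\mathsf U$ annihilates the states with $xz_1+z_2=0$. Hence $34\,\mathsf U\mathsf A^k\mathsf W\mathsf U$ is null if
\[
f_k(x):=(x+s+p)(1+y_k/x)+y_k-(1-x)/2=0 .
\]
We have $f_k(1/2)>1/4$ and $f_k(1/4)<0.255\cdot1.02+0.005-0.375<0$. So $f_k$ has a root $x_k\in(1/4,1/2)$.

\emph{The height of $x_k$.} After multiplication by a fixed power of $x$ and a fixed positive integer, $f_k$ takes the form $g_0+10^{-3k}g_1$, where $g_0$ and $g_1$ are integer polynomials that do not depend on $k$. Moreover $g_1>0$ on $[1/4,1/2]$, because the coefficient of $y_k$ in $f_k$ and the number $x+s-y_\infty$ are both positive there. Thus $x_k$ is a root of the nonzero polynomial $10^{3k}g_0+g_1$. It has bounded degree, and $h(x_k)\lesssim k$ by Fact \ref{fact:height}(i). On the other hand $10^{-3k}=-g_0(x_k)/g_1(x_k)$, so Fact \ref{fact:height}(ii) and (iii) give $k\lesssim1+h(x_k)$. Hence $h(x_k)\eqsim k$ for large $k$.

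\emph{Proof of (ii) and (iii).} Take a word of length $\ell\ge1$, and multiply its matrix by $(2000x)^\ell$. By \eqref{eq:letters}, the entries become integer polynomials $g$ in $x$, with $\deg g\le2\ell$ and $\|g\|_1\le e^{O(\ell)}$. They are not all identically zero. Indeed, substituting $x=1$ in \eqref{eq:letters} gives $s=q=0$ and $p>0$, and then the first three coordinates of the state $(1,1,1,1)$ stay positive under every update.

If the word is null at $x_k$, then $x_k$ is a root of a nonzero polynomial $g$ of this kind. Fact \ref{fact:height}(i) gives $k\eqsim h(x_k)\lesssim\ell$, which proves (ii). If the word is not null, some $g(x_k)$ is nonzero. It has bounded degree and height $O(k\ell)$, by Fact \ref{fact:height}(ii). Fact \ref{fact:height}(iv) then proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Take $x=x_k$, let $k\to\infty$, and set $F(t)=\PP(\Mb_t\ne\zero)$. This function is continuous and nonincreasing, with $F(0)=1$. By Lemma \ref{lemma:null}(i) it tends to zero as $t\to\infty$. Choose $t_k$ with $F(t_k)=1/2$. We will use the elementary implication
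\begin{equation}\label{eq:rank}
\rank\Ab_2\le1,\quad\Ab_3\Ab_2\ne\zero,\quad\Ab_2\Ab_1\ne\zero\quad\Longrightarrow\quad\Ab_3\Ab_2\Ab_1\ne\zero ,
\end{equation}
which follows by writing $\Ab_2$ as an outer product.

\emph{The waiting time is long.} Cut the sequence of updates into segments of length $\ell=\lfloor ck/2\rfloor$. A segment fails to contain $341234$ with probability at most $(1-4^{-6})^{\lfloor\ell/6\rfloor}\le e^{-2c'k}$, for an absolute constant $c'>0$. So with probability $1-o(1)$, each of the first $\lceil e^{c'k}\rceil$ segments has rank at most one. By Lemma \ref{lemma:null}(ii), two consecutive segments never form a null word. By \eqref{eq:rank} and induction, the product of all these segments is nonzero. With probability $1-o(1)$ they contain all updates up to time $e^{c'k}$, since updates occur at rate $4$ and $\ell\to\infty$. Hence $t_k\ge e^{c'k}$ for large $k$.

\emph{The waiting time is not concentrated.} Write $\Mb_{t_k}$ as a product of three independent copies of $\Mb_{t_k/3}$. With probability $1-o(1)$, the word of the middle factor contains $341234$. By \eqref{eq:rank},
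\[
\tfrac12=\PP(\Mb_{t_k}=\zero)\le2\,\PP(\Mb_{2t_k/3}=\zero)+o(1).
\]
When $\Mb_t=\zero$, the conditional law of $\wb_t$ is $\gamma$. Hence, for every radius $R$,
\begin{equation}\label{eq:upper}
D(2t_k/3)\le F(2t_k/3)\le\tfrac34+o(1).
\end{equation}

\emph{The sampler does not mix while waiting.} Set $R=\exp(C'kt_k)$ for a large absolute constant $C'$. With probability $1-o(1)$ there are at most $5t_k$ updates by time $t_k$. By Lemma \ref{lemma:null}(iii), we then have $\|\Mb_{t_k}\|\ge R^{-1/3}$ whenever $\Mb_{t_k}\ne\zero$.

Start at $R\ub$, where $\ub$ is uniform on the unit sphere of $\RR^4$ and independent of the clocks. With probability $1-o(1)$, $\|\Mb_{t_k}\ub\|\ge R^{-1/3}\|\Mb_{t_k}\|$. So with probability at least $\frac12-o(1)$, the conditional mean of $\wb_{t_k}$ has norm at least $R^{1/3}$. The conditional covariance is at most $\Ib$. Therefore the event $\{\|\wb\|>R^{1/3}/2\}$ has probability at least $\frac12-o(1)$ for $\wb_{t_k}$, and $o(1)$ under $\gamma$. The same holds for some deterministic choice of $\ub$, so
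\begin{equation}\label{eq:lower}
D(t_k)\ge\tfrac12-o(1).
\end{equation}

By \eqref{eq:upper} and \eqref{eq:lower}, for large $k$ we have $\tmix(0.8)\le\frac23t_k$ and $\tmix(0.2)\ge\tmix\ge t_k$. Finally, $L\eqsim kt_k$ and $k\lesssim\log t_k\lesssim\log L$, which gives $\tmix\gtrsim L/\log L$.
\end{proof}

\end{document}
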